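# Fluctuating weight decay recovers the principal components, quickly

Claude

*Autonomous unpublished manuscript*

## Abstract

Non-uniform $\ell_2$ regularization makes a linear autoencoder learn the ordered principal components, but slowly. The known remedy, the rotation augmented gradient (RAG), is not the gradient of any loss. We show that plain gradient descent performs the RAG rotation by itself when the $\ell_2$ penalties fluctuate in time with suitable delays between units. Every unit has the same penalty statistics, so the order of the components comes only from the order of the penalties in time. For weak penalties we prove global linear convergence from a random start. For every spectrum, the rate is optimal among penalty schedules up to logarithmic factors: constant penalties need time proportional to a *sum* of inverse gaps, while ours needs only their *maximum*. For strong penalties and $k$ evenly spaced eigenvalues, the local convergence time falls from $\Omega(k^2)$ to $O(k\log^3k)$.

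## 1 Introduction

A network can fit its data long before its representation settles. Bao et al. [1] made this precise for linear autoencoders (LAEs). Giving each latent unit its own $\ell_2$ penalty selects the ordered principal components, but the resulting objective has a condition number that can grow quadratically with the latent dimension $k$. They obtained a faster method, RAG, by adding an explicit rotation to the update. This leaves a basic question open: can regularized gradient descent break the rotational symmetry efficiently?

We show that it can, once the penalties are allowed to change during training. The objective and the optimizer stay the same. The penalties are generated in advance, knowing only $k$ and a range containing the top $k$ eigenvalues.

Let $s_1>\dots>s_k$ be these eigenvalues, multiplied by the step size, and put $\gamma_i=1/s_{i+1}-1/s_i$. For penalties of size at most $\epsilon$, with $\epsilon$ small, the number of steps needed per factor $e$ of accuracy is as follows.

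| Penalties | Steps |
|---|---|
| Constant, even if tuned to the spectrum | at least $4\epsilon^{-2}\sum_i\gamma_i^{-1}$ |
| Any schedule | at least $\frac83\epsilon^{-2}\max_i\gamma_i^{-1}$ |
| Algorithm 1 | $O(\log k\,\log\frac1{s_k})\,\epsilon^{-2}\max_i\gamma_i^{-1}$ |

For the spectrum $s_i\propto1/i$, the gain is of order $k/\log^2k$.

The paper makes four contributions. 1) We derive the equation governing the latent rotation under any weak penalty schedule, and deduce the two lower bounds (Section 4). 2) We give a schedule for which this equation is the RAG rotation (Section 5.1). 3) We prove global linear convergence of discrete gradient descent under this schedule, for penalties below an inverse-polynomial threshold (Section 5.2). 4) For penalties as large as order $1/\log k$, we prove global convergence to axis-aligned solutions, and a local rate within a factor $O(\log^3k)$ of that of RAG (Section 5.3).

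## 2 Preliminaries

The encoder is $W_1\in\mathbb R^{k\times m}$ and the decoder is $W_2\in\mathbb R^{m\times k}$, with $2\le k<m$. The centered data have covariance $\Sigma$, with eigenvalues $s_1>\dots>s_m>0$ and eigenvectors $u_1,\dots,u_m$. Write $U=(u_1,\dots,u_k)$ and $S=\mathrm{diag}(s_1,\dots,s_k)$. For diagonal $\Lambda$, the objective of [1], halved, is
$$\tfrac12\mathbb E\|x-W_2W_1x\|^2+\tfrac12\|\Lambda^{1/2}W_1\|_F^2+\tfrac12\|W_2\Lambda^{1/2}\|_F^2 .$$
We absorb the constant step size into $\Sigma$ and $\Lambda$. Gradient descent is then the simultaneous update
$$\begin{aligned}W_1&\leftarrow W_1+W_2^\top(I-W_2W_1)\Sigma-\Lambda_tW_1,\\ W_2&\leftarrow W_2+(I-W_2W_1)\Sigma W_1^\top-W_2\Lambda_t .\end{aligned}\tag{1}$$
We assume $s_1\le1/4$, fix an integer $J$ with $s_k\ge2^{-J-1}$, and put $K=\lceil\log_2k\rceil$.

**The orthogonal subspace.** As in [1], this is the set $\mathcal O=\{W_2=W_1^\top=UQ:\ Q\in O(k)\}$. Training with a weak uniform penalty ends near $\mathcal O$ [3]. There the latent covariance is $C=Q^\top SQ$, and what remains to be learned is $Q$. Let $\mathrm{err}_t$ be the largest sine, over $i\le k$, of the angle that $u_i$ makes with row $i$ of $W_1$ or column $i$ of $W_2$.

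**Schedules.** A *schedule of strength $\epsilon$* is a sequence $\Lambda_t=\epsilon L_t$. Each $L_t$ is diagonal, with entries $L_t(i)\in[\rho,1]$ for some $\rho>0$. The sequence $(L_t)$ consists of i.i.d. blocks of a fixed length and is independent of the initial weights. This includes all constant and periodic penalties. We extend it to negative times by further independent blocks, and write $\langle\cdot\rangle$ for the expectation averaged over the times in one block.

Throughout, $[A,A']=AA'-A'A$, and $\|\cdot\|$ is the operator norm unless stated otherwise.

## 3 Related work

The landscapes of plain and uniformly regularized LAEs were described in [2, 3]. Fixed objectives that select individual components include nested dropout [4], its relatives [5, 6], and non-uniform $\ell_2$ regularization [1]. Sanger's rule [7], EigenGame [8] and triangularized iterations [9] instead modify the gradient, as RAG does. For RAG, [1] proves convergence to axis-aligned solutions on $\mathcal O$ and a local rate, both in continuous time.

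Our averaged equation reduces to Brockett's flow [10] for constant penalties. The sum of inverse gaps appears in Siegel's analysis of that cost [11]. For our schedule the equation is a Toda flow, whose solution through the QR factorization is classical [12, 13]. What is new is that gradient descent with weight decay produces this flow.

Slow motion along manifolds of minimizers has been studied for sampling noise, both in general [14, 15] and in LAEs [16, 17]. That oscillating inputs can cause a net drift is familiar from control theory [18], Parrondo's games [19] and task ordering in continual learning [20]. Our dyadic grouping of units is the usual decomposition of a triangular mask [21].

## 4 Time-varying non-uniform $\ell_2$ regularization

### 4.1 Dynamics of the rotation

The regularizer is constant on $\mathcal O$, so the rotation moves only at order $\epsilon^2$. With $H=I-2C$, define
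$$F_t(C)=\sum_{d\ge1}L_{t-d}H^{d-1},\qquad \Omega_t(C)=\tfrac12[F_t^\top F_t,C]-\tfrac14[L_t,F_t+F_t^\top].$$
To first order, $2\epsilon F_t$ is the reconstruction residual left by past penalties. Put $\bar\Omega=\langle\Omega_t\rangle$ and consider
$$\frac{d\bar Q}{d\tau}=\bar Q\,\bar\Omega(\bar Q^\top S\bar Q).\tag{2}$$

**Theorem 1 (Averaged dynamics).** *Fix the data, the law of $(L_t)$ and $T>0$. There are $r_0,A_0>0$ with the following property. If $W_2$ and $W_1^\top$ start within $r\le r_0$ of $U\bar Q(0)$, then almost surely*
$$\limsup_{\epsilon\to0}\ \max_{t\le T/\epsilon^2}\Big(\|W_2(t)-U\bar Q(\epsilon^2t)\|+\|W_1(t)^\top-U\bar Q(\epsilon^2t)\|\Big)\le A_0r .$$

The proof is in Appendix A.2.

### 4.2 Limits on the speed of convergence

**Theorem 2 (Speed limits).** *Let $\bar Q(0)$ be a rotation by $\theta\in(0,\pi/2)$ in the plane of units $i$ and $i+1$. The solution of (2) remains a rotation in this plane, and:*

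*(a) for every schedule, $\big|\frac d{d\tau}\log\tan\theta\big|\le\frac38\gamma_i$;*

*(b) for a constant schedule, $\frac d{d\tau}\log\tan\theta=-\frac14\big(L(i+1)^2-L(i)^2\big)\gamma_i$.*

*For almost every $\bar Q(0)\in O(k)$, the exponential rate of convergence to an ordered solution is at most $\frac38\min_i\gamma_i$. For a constant schedule it is at most $\big(4\sum_i\gamma_i^{-1}\big)^{-1}$.*

The proof is in Appendix A.3. Part (b) shows why constant penalties are slow. The differences $L(i+1)^2-L(i)^2$ telescope, so the $k-1$ adjacent pairs share a total budget of one.

## 5 Relayed weight decay for stronger symmetry breaking

A penalty on unit $i$ leaves a residual. Gradient descent repairs it at different speeds along different principal directions, so part of it leaks into any unit $j$ correlated with $i$. A later penalty on $j$ turns this leak into a rotation of the pair. Penalizing $j$ first gives the opposite rotation. Such delays need not telescope.

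**Algorithm 1 (Relayed weight decay).** In each block of $2^{J+1}$ steps, draw $n$ uniformly from $\{2,4,\dots,2^J\}$ and play $2^J/n$ independent rounds of the following form.

1. Draw a size uniformly from $\{2,4,\dots,2^K\}$. Cut $\{1,\dots,2^K\}$ into consecutive groups of this size. Indices above $k$ are unused.
2. Each group draws independent uniform signs $\xi,\xi'$. Units in its first half receive $(a_i,b_i)=(\xi,\xi')$. Units in its second half receive $(a_i,b_i)=(-\xi',\xi)$.
3. Take $n$ steps of (1) with penalties $\epsilon(2+a_i)/3$, then $n$ steps with penalties $\epsilon(2+b_i)/3$.

The penalty sequence of every unit has the same law. In particular, the time-averaged objective is the uniformly regularized one, which is rotation invariant.

### 5.1 Connection to the rotation augmented gradient

On $\mathcal O$, the continuous-time limit of RAG is $\dot Q=Q\Omega$ with $\Omega_{ij}=-\frac12\mathrm{sign}(j-i)\,C_{ij}$.

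**Theorem 3 (Gradient descent averages to RAG).** *For Algorithm 1,*
$$\bar\Omega(C)_{ij}=\mathrm{sign}(j-i)\,f(C)_{ij},$$
*where $f$ is a polynomial with $-f'(s)\ge1/(2304\,KJs^2)$ on $[s_k,s_1]$.*

Thus (2) is the RAG rotation for the matrix $-2f(S)$, which has the same eigenvectors as $S$ in the same order.

*Proof.* All units have the same autocorrelations, so $\langle F_t^\top F_t\rangle$ and $\langle L_tF_t\rangle$ are power series in $H$ with scalar coefficients. They are symmetric and commute with $C$. Only $\frac14\langle F_tL_t-L_tF_t^\top\rangle$ remains:
$$\bar\Omega_{ij}=\frac14\sum_{d\ge1}\big\langle L_{t-d}(i)L_t(j)-L_{t-d}(j)L_t(i)\big\rangle\,(H^{d-1})_{ij}.\tag{3}$$

For $i<j$, exactly one group size puts $i$ and $j$ in opposite halves of one group. Hence $\mathbb E\,a_ib_j=\mathrm{sign}(j-i)/K$. Two times contribute to (3) only if they lie in opposite halves of one round. With $p_n(h)=\sum_{v=0}^{n-1}h^v$, summing over these times gives the stated form, where
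$$f(s)=\frac1{36KJ}\sum_{n=2,4,\dots,2^J}\frac{p_n(1-2s)^2}{n}.$$

Every summand is decreasing on $[s_k,s_1]$. Take the one with $1/(4s)<n\le1/(2s)$. At $h=1-2s$ we have $h^v\ge1-v/n$, so $p_n\ge n/2$ and $p_n'\ge(n^2-1)/6\ge n^2/8$. This summand therefore decreases at rate $4p_np_n'/n\ge n^2/4\ge1/(64s^2)$. ∎

Formula (3) has two further consequences. Three-step rounds with signs $a,0,b$ give $\bar\Omega_{ij}=-\mathrm{sign}(j-i)\,C_{ij}/(27K)$, which is exactly the RAG rotation, slowed down. Playing either schedule backwards reverses $\bar\Omega$, and so sorts the components in the opposite order.

### 5.2 Global linear convergence to the optimal representation

Put $\mu=\min_i\gamma_i/(2304\,KJ)$. Below, $A$ is a sufficiently large absolute constant.

**Theorem 4 (Global linear convergence).** *Let $\delta\in(0,1)$, $M=k^5/\delta^2$ and $\epsilon\le2^{-AJ}\mu/M^4$. Run Algorithm 1 from a uniformly random point of $\mathcal O$. With probability at least $1-\delta$,*
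$$\mathrm{err}_t\le3M\exp(-\epsilon^2\mu t/2)\qquad\text{for all }t\ge0 .$$

The norms of the units keep fluctuating, but their directions converge exactly. The reason is that the noise and bias in the rotation are both proportional to the remaining correlations between units. By Theorem 2, the rate is within a factor $O(KJ)$ of the best possible as $\epsilon\to0$.

**Corollary (Gaussian initialization).** *Initialize the weights with i.i.d. centered Gaussians. For each $\delta$ there is a warm-up of gradient descent with a uniform penalty, whose length and hyperparameters do not depend on $\epsilon$, such that the following holds for all small $\epsilon$. After the warm-up and $\lfloor\epsilon^{-2}\mu^{-1}\log(4M/\delta)\rfloor$ steps of Algorithm 1, $\mathrm{err}\le\delta$ with probability at least $1-\delta$.*

Both proofs are in Appendix A.5.

### 5.3 Convergence under strong regularization

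The next result allows much larger penalties, with a threshold that does not depend on the eigenvalue gaps. For $1\le l<k$, put
$$g_l=s_l-s_{l+1},\qquad g=\min_lg_l,\qquad V_l=\sum_{i\le l}(s_i-C_{ii})\ge0 .$$

**Theorem 5 (Strong penalties).** *Let $\epsilon\le2^{-AJ}/K$, and run Algorithm 1 from any point of $\mathcal O$.*

*(a) Almost surely, the units converge in direction to $\pm u_1,\dots,\pm u_k$ in some order.*

*(b) With probability at least $1-2\sum_lV_l(0)/g_l$,*
$$\mathrm{err}_t\le3\exp\Big(-\frac{\epsilon^2g\,t}{576\,KJ}\Big)\qquad\text{for all }t\ge0 .$$

The proof, in Appendix A.6, shows that each $V_l$ is a supermartingale when sampled at suitable times.

For bounded $J$, the largest admissible $\epsilon$ gives the time scale $O(\log^3k/g)$, compared with $1/g$ for RAG. If the top eigenvalues are evenly spaced in $[1/8,1/4]$, this is $O(k\log^3k)$. On the same spectrum, [1] proves a condition number $\Omega(k^2)$ for constant penalties of any admissible strength, and for deterministic nested dropout.

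## 6 Conclusion

The slow symmetry breaking of non-uniform $\ell_2$ regularization comes from holding the penalties fixed. When they fluctuate with suitable delays, gradient descent carries out the RAG rotation and converges at nearly the best rate available to any weak schedule.

The global rate requires inverse-polynomially small penalties. For strong penalties our rate is local, and whether it also holds from a random start remains open. The results are theoretical and the constants are not optimized, so the proven advantage appears only for large $k$.

## A Deferred proofs

### A.1 One step near the orthogonal subspace

Let $U_\perp=(u_{k+1},\dots,u_m)$ and $Y=(W_1U_\perp,\,U_\perp^\top W_2)$. Near $\mathcal O$, write
$$U^\top W_2=QD,\qquad W_1U=EQ^\top,\qquad D=e^{-B}+Xe^{B},\qquad E=e^{B}+e^{-B}X,$$
with $Q$ orthogonal, $B$ symmetric and $X\in\mathbb R^{k\times k}$. At $B=X=0$, the differential of this parameterization is $(\Theta,B,X)\mapsto(\Theta-B+X,\ B+X-\Theta)$, where $\Theta$ is skew. It is invertible, so $(Q,B,X,Y)$ are smooth coordinates near $\mathcal O$. Denote values after one step by a superscript $+$, and write $Q^+=Qe^\Theta$.

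**Lemma 1.** *Let $z=\|X\|+\|\Lambda\|$ and $w=z+\|B\|$. If $Y=0$ and $w$ is below an absolute constant, then $Y^+=0$ and*
$$\begin{aligned}X^+&=XH-\Lambda+O(zw),\\ B^+&=(I-\Lambda)B(I-\Lambda)+O(z^2+zw^2),\\ \Theta&=\tfrac12[X^\top X,C]+\tfrac14[\Lambda,X+X^\top]+O(zw^2).\end{aligned}$$
*The constants are absolute. The estimates hold in every submultiplicative, transposition-invariant norm in which $C$ has norm at most one.*

*Proof.* With $R=I-DE=-2X+O(zw)$, the update (1) reads
$$e^\Theta D^+=D+RCE^\top-D\Lambda,\qquad E^+e^{-\Theta}=E+D^\top RC-\Lambda E.\tag{4}$$

Consider the Banach algebra of absolutely convergent power series in the noncommuting letters $X,X^\top,B,\Lambda,C$. Give $C$ radius one and the other letters a small absolute radius. The right sides of (4) are close to $I$ in this algebra. The inverse function theorem therefore expresses $\Theta,X^+,B^+$ as such series, with coefficients independent of $k$.

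When $X=\Lambda=0$, nothing moves. So every monomial of $\Theta$, $X^+$ and $B^+-B$ contains $X$, $X^\top$ or $\Lambda$. Not counting $C$ in the degree, the terms of degree at least $q$ thus sum to $O(zw^{q-1})$ in any of the stated norms. It remains to compute the lowest degrees.

In degree one, the sum and difference of the equations (4) give
$$X^+=X+RC-\Lambda,\qquad B^+=B,\qquad \Theta=0 .$$
Write $\{A,A'\}=AA'+A'A$. Up to degree two, $D-E=-2B+\{X,B\}$, and the difference of the equations (4) is
$$2\Theta-2B^++\{X^+,B\}=-2B+\{X+RC+\Lambda,B\}+RCX^\top-X^\top RC+[\Lambda,X].$$
Substituting the degree-one expressions gives
$$2\Theta-2(B^+-B)=-2XCX^\top+2X^\top XC+[\Lambda,X]+2\{\Lambda,B\}.$$
The skew and symmetric parts are the remaining claims. ∎

Now let $Y\ne0$, measured in the Frobenius norm, and allow constants to depend on the data. By (1), the equations (4), and hence the three estimates, change by $O(\|Y\|^2)$. On $\mathcal O$, the linearized update of $(QW_1U_\perp,\,QW_2^\top U_\perp)$ splits into the symmetric blocks
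$$I-\begin{pmatrix}s_a&-s_a\\-s_a&s_i\end{pmatrix},\qquad i\le k<a .$$
Their eigenvalues lie in $[1/2,1)$. So $Y$ contracts by a fixed factor per step near $\mathcal O$ when $\epsilon$ is small.

### A.2 Proof of Theorem 1

**Lemma 2.** *Suppose $X_0,B_0,Y_0$ are $O(r)$, with $r$ and $\epsilon$ small. For some $\beta<1$,*
$$\|\Theta_t-\epsilon^2\Omega_t(C_t)\|=O\big((r+\epsilon)^2\beta^t+\epsilon r^2(1-\rho\epsilon/2)^t+\epsilon^3\big).\tag{5}$$

*Proof.* We allow $\beta<1$ to increase from line to line, and include $\|Y\|$ in $z$ and $w$. Recall that $\|H\|\le1-2^{-J}$. As long as $w_t$ stays below a small constant, the first estimate of Lemma 1 and the contraction of $Y$ give $z_t=O(r\beta^t+\epsilon)$. The second estimate gives
$$\|B_{t+1}\|\le\big(1-\rho\epsilon/2+O(r\beta^t)\big)\|B_t\|+O(z_t^2).$$
Hence $\|B_t\|=O(r(1-\rho\epsilon/2)^t+\epsilon)$. These bounds keep $w_t$ small, so they hold for all $t$.

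Let $N_t=X_t+\epsilon F_t(C_t)$. We have $F_{t+1}=F_tH+L_t$, the maps $F_t$ are uniformly Lipschitz, and $C_{t+1}-C_t=O(z_tw_t)$. Therefore $N_{t+1}=N_tH_t+O(z_tw_t)$, and
$$\|N_t\|=O\big((r+\epsilon)\beta^t+\epsilon r(1-\rho\epsilon/2)^t+\epsilon^2\big).$$
By the third estimate, the left side of (5) is $O(z_t\|N_t\|+z_tw_t^2+\|Y_t\|^2)$. This gives the claim. ∎

Summing (5) shows that
$$Q_{t+1}=Q_t+\epsilon^2Q_t\Omega_t(C_t)+e_t,\qquad\sum_{t\le T/\epsilon^2}\|e_t\|=O(r^2)+o(1).$$
The maps $\Omega_t$ are uniformly bounded and Lipschitz. They are functions of i.i.d. blocks, so by the ergodic theorem their running averages almost surely converge to $\bar\Omega$, simultaneously for all $C=Q^\top SQ$.

Approximate $\bar Q$ by a step function on $[0,T]$. It follows that the partial sums of $\epsilon^2\bar Q(\Omega_t-\bar\Omega)$, evaluated along $\bar Q(\epsilon^2t)$, tend to zero uniformly up to time $T/\epsilon^2$. Gronwall's inequality gives $\|Q_t-\bar Q(\epsilon^2t)\|=O(r)+o(1)$. Finally, $W_2$ and $W_1^\top$ stay within $O(r+\epsilon)$ of $UQ_t$. ∎

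### A.3 Proof of Theorem 2

Every matrix in (2) is diagonal outside the plane $(i,i+1)$. So the solution remains a rotation in this plane, and we may work with $2\times2$ matrices. Put $\chi=\sin\theta\cos\theta$. Then $\frac d{d\tau}\log\tan\theta=\bar\Omega_{21}/\chi$, and for any function $\phi$,
$$\phi(C)_{12}=\chi\,\big(\phi(s_{i+1})-\phi(s_i)\big).$$

(a) Summing over powers of $H$, the off-diagonal entries of $F_t$ are at most $\chi\gamma_i/2$ in absolute value. So the second term of $\Omega_t$ contributes at most $\chi\gamma_i/4$. For the first term, write
$$QF_t^\top F_tQ^\top=\sum_{d,d'\ge1}(I-2S)^{d-1}\,QL_{t-d}L_{t-d'}Q^\top\,(I-2S)^{d'-1}.$$
Its off-diagonal entry is at most $\chi/(4s_is_{i+1})$ in absolute value. The commutator with $S$ multiplies this by $s_i-s_{i+1}$, and conjugation by $Q$ fixes $2\times2$ skew matrices. So the first term contributes at most $\chi\gamma_i/8$.

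(b) Here $F_t=\frac12LC^{-1}$, so $\bar\Omega=\frac14[C^{-1},L^2]$. This gives the formula. Since $\sum_i(L(i+1)^2-L(i)^2)\le1$, some pair has rate at most $(4\sum_i\gamma_i^{-1})^{-1}$.

In both cases, the linearization of (2) at each ordered solution has an eigenvector whose decay rate is at most the claimed bound. By the strong stable manifold theorem, the trajectories that converge at a larger exponential rate lie in countably many submanifolds of positive codimension. They form a null set. ∎

### A.4 Estimates independent of the dimension

From now on we run Algorithm 1 from $\mathcal O$, so $\rho=1/3$ and $Y=0$. Implied constants are bounded by fixed powers of $2^J$.

Fix $1\le l<k$. Let $P$ project onto the first $l$ coordinates, and partition matrices into blocks accordingly. Define
$$|A|=\|[P,A]\|_F,\qquad\Pi=QPQ^\top,\qquad\sigma_l=\|\Pi-P\|_F/\sqrt2 .$$
Thus $\sigma_l^2=\sum_a\sin^2\theta_a$, where $\theta_a$ are the principal angles between the ranges of $\Pi$ and $P$. Since $\|S\|\le1/4$,
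$$|C|=\|[\Pi-P,S]\|_F\le\sigma_l .$$
Divide time into *windows* of length $\nu$, the least multiple of $2^{J+1}$ exceeding $1/\epsilon$.

**Lemma 3.** *Let $\epsilon\le2^{-AJ}$. Let $C$ and $\sigma_l$ denote values at the start of a window, and let $\mathbb E$ be conditional on the past. Throughout the window, including along the arcs $Q_te^{v\Theta_t}$ with $0\le v\le1$,*
$$\|\Theta_t\|=O(\epsilon^2),\qquad|\Theta_t|=O(\epsilon^2)|C|,\qquad|C_t-C|=O(\epsilon)|C|.$$
*Moreover, with the sum taken over the window,*
$$\Big|\,\mathbb E\sum_t\Theta_t-\nu\epsilon^2\bar\Omega(C)\Big|=O(\epsilon^2)|C|,\qquad\mathrm{err}_t\le(2+O(\epsilon))\max_l\sigma_l .$$

*Proof.* If $|C_0|=0$, all matrices commute with $P$ forever, and the estimates on $|\cdot|$ are trivial. Otherwise, use the norms
$$\|A\|_t=\|A\|+2^{-J-2}\,|A|/|C_t| .$$
They are transposition invariant. They are submultiplicative because $|AA'|\le|A|\,\|A'\|+\|A\|\,|A'|$. They agree with $\|\cdot\|$ on diagonal matrices, and they satisfy $\|C_t\|_t\le1$ and $\|H_t\|_t\le1-2^{-J-1}$. So Lemma 1 applies in these norms, as well as in the operator norm.

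We claim that $\|X_t\|_t\le a\epsilon$ and $\|B_t\|_t\le b\epsilon$, where $a=2^{J+2}$ and $b$ is a large absolute multiple of $a^2$. Suppose this holds at time $t$. Then $\Theta_t$ and $C_{t+1}-C_t$ are $O(\epsilon^2)$ in $\|\cdot\|_t$. Hence $|C_{t+1}|=(1+O(\epsilon^2))|C_t|$, and consecutive norms differ by a factor $1+O(\epsilon^2)$. With an absolute constant $c_0$, Lemma 1 gives
$$\|X_{t+1}\|_{t+1}\le(1-2^{-J-1})a\epsilon+\epsilon+O(\epsilon^2)\le a\epsilon,$$
$$\|B_{t+1}\|_{t+1}\le(1-\epsilon/3)b\epsilon+c_0a^2\epsilon^2+O(\epsilon^3)\le b\epsilon .$$
This proves the claim and the first three estimates.

The recursion for $N_t$ in Lemma 2 now gives, with $\beta=1-2^{-J-2}$,
$$\|\Theta_t-\epsilon^2\Omega_t(C_t)\|_t=O(\epsilon^2\beta^t+\epsilon^3).$$
These errors sum to $O(\epsilon^2)$ over a window. Replacing $C_t$ by $C$ costs another $O(\nu\epsilon^3)=O(\epsilon^2)$. The window starts at a block boundary $t_0$, so conditioning on the past changes the expectation of $\Omega_t(C)$ by $O(\beta^{t-t_0})$ in $\|\cdot\|_{t_0}$. This proves the fourth estimate.

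For the last, let $q_i$ be column $i$ of $Q$ and $e_i$ the $i$th basis vector. Then $q_iq_i^\top-e_ie_i^\top$ is the difference of the matrices $\Pi-P$ for $l=i$ and $l=i-1$. So $\sin\angle(q_i,e_i)\le2\max_l\sigma_l$. By the claim, the off-diagonal parts of column $i$ of $D$ and row $i$ of $E$ have norm $O(\epsilon)\max_l\sigma_l$, and their diagonal entries are $1+O(\epsilon)$. Finally, $\|\Pi_{t+1}-\Pi_t\|_F\le|\Theta_t|$, so $\sigma_l$ changes by a factor $1+O(\epsilon)$ within a window. ∎

### A.5 Proof of Theorem 4 and its corollary

Let $Z=Q_{21}Q_{11}^{-1}$. Its singular values are the $\tan\theta_a$, so $|C|\le\sigma_l\le\|Z\|_F$. Along any motion $\dot Q=Q\Omega$,
$$\dot Z=(Q_{22}-ZQ_{12})\,\Omega_{21}Q_{11}^{-1}=Q_{22}^{-\top}\Omega_{21}Q_{11}^{-1}.\tag{6}$$

**The averaged flow.** By Theorem 3, $\bar\Omega_{21}=-f(C)_{21}$. So under (2), $Z$ has the same velocity as under $\dot Q=-Qf(C)=-f(S)Q$. That is,
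$$\dot Z_{ij}=-\big(f(s_i)-f(s_j)\big)Z_{ij},\qquad j\le l<i .\tag{7}$$
Integrating the bound on $f'$ shows that each of these rates is at least $\mu$.

**One window.** Suppose $\|Z\|_F\le M$ at the start of a window. Then $Q_{11}^{-1}$ and $Q_{22}^{-1}$ have norm at most $2M$. During the window $Q$ moves by $O(\epsilon)$, so these inverses change by $O(\epsilon M^2)$. Integrating (6) and using Lemma 3 gives, in the Frobenius norm,
$$\Delta Z=Q_{22}^{-\top}\Big(\sum_t\Theta_t\Big)_{21}Q_{11}^{-1}+O(\epsilon^2M^3)\|Z\|_F,\qquad\|\Delta Z\|_F=O(\epsilon M^2)\|Z\|_F .$$
By Lemma 3 and (7),
$$\mathbb E\|Z+\Delta Z\|_F^2\le\big(1-2\nu\epsilon^2\mu+O(\epsilon^2M^4)\big)\|Z\|_F^2\le e^{-\nu\epsilon^2\mu}\|Z\|_F^2 .$$
The last step uses $\nu\epsilon\ge1$ and the hypothesis on $\epsilon$.

Thus $e^{\epsilon^2\mu t}\|Z_t\|_F^2$, sampled at the starts of windows and stopped on exceeding $M^2$, is a nonnegative supermartingale. By the maximal inequality, it ever exceeds $M^2$ with probability at most $\|Z_0\|_F^2/M^2$.

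**The random start.** Generate $Q_0$ by applying Gram–Schmidt to a standard Gaussian matrix $G$, so that $Z_0=G_{21}G_{11}^{-1}$. By Cramer's rule, each entry of $Z_0$ is a ratio of two independent standard normals. Over all $l$ there are at most $k^3/6$ entries. So with probability at least $1-\delta/2$, all of them are at most $k^3/(3\delta)$ in absolute value. In that case $\|Z_0\|_F\le k^4/(6\delta)$ for every $l$.

On this event, the failure probabilities of the $k-1$ supermartingales sum to less than $\delta/2$. If none fails, then $\sigma_l\le Me^{-\epsilon^2\mu t/2}$ at the start of every window. The last estimate of Lemma 3 proves the theorem. ∎

**The corollary.** Put $T=\mu^{-1}\log(4M/\delta)$. If $\bar Q(0)$ is uniform, then (7) and the preceding paragraph show that $\bar Q(T)$ has error at most $\delta/2$ with probability at least $1-\delta/2$. Choose $r$ in Theorem 1 with $A_0r\le\delta/4$. It suffices to find a warm-up that ends within $r$ of a uniform point of $\mathcal O$ with probability at least $1-\delta/4$.

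Take a small uniform penalty $\lambda>0$. By [3], the critical points are
$$W_2=W_1^\top=U_{\mathcal I}(I-\lambda S_{\mathcal I}^{-1})^{1/2}O^\top,$$
where $\mathcal I$ indexes at most $k$ eigenpairs and $O$ has orthonormal columns. If $\mathcal I$ omits some $i\le k$, there is a direction of negative curvature: grow $u_i$ in an unused latent direction, or rotate a smaller component towards $u_i$. The remaining critical points are within $O(\lambda)$ of $\mathcal O$.

The objective is a coercive polynomial. With a small step size, gradient descent from any given ball therefore converges to a critical point [22], and almost surely not to a strict saddle [23]. So a finite warm-up comes within $r$ of $\mathcal O$ with the required probability. The law of the iterates is invariant under $(W_1,W_2)\mapsto(OW_1,W_2O^\top)$ for $O\in O(k)$. Hence, on this event, the nearest point of $\mathcal O$ is uniform. ∎

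### A.6 Proof of Theorem 5

We have $V_l=\mathrm{tr}(PS)-\mathrm{tr}(PC)$, and along each arc $dC/dv=[C,\Theta_t]$. The form $\mathrm{tr}(P[A,A'])$ involves only off-diagonal blocks, so its absolute value is at most $|A|\,|A'|$. By Lemma 3, over one window,
$$\mathbb E\,\Delta V_l=-\nu\epsilon^2\,\mathrm{tr}(P[C,\bar\Omega])+O(\epsilon^2)|C|^2 .$$
Theorem 3 and $s_1\le1/4$ give
$$\begin{aligned}\mathrm{tr}(P[C,\bar\Omega])&=-2\,\mathrm{tr}\big(C_{12}\,f(C)_{21}\big)\\&=\sum_{i,j}\Pi_{ij}^2\,(s_i-s_j)\big(f(s_j)-f(s_i)\big)\ \ge\ \frac{|C|^2}{144\,KJ}.\end{aligned}$$
Since $\nu\ge1/\epsilon\ge2^{AJ}K$, we conclude that
$$\mathbb E\,\Delta V_l\le-\frac{\nu\epsilon^2}{288\,KJ}\,|C|^2 .\tag{8}$$

(a) As $V_l\ge0$, summing (8) shows that $|C_t|\to0$ almost surely for every $l$. So the off-diagonal part of $C_t$ tends to zero. The $s_i$ are distinct, so $Q_t$ approaches the finite set of signed permutation matrices. By Lemma 3 and its proof, $\Theta_t$ and the off-diagonal parts of $D_t$ and $E_t$ also tend to zero. Hence $Q_t$ converges, and so do the directions of all units.

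(b) By the CS decomposition, there are orthonormal vectors $v_a\in\mathrm{range}\,P$ and $v_a'\in\ker P$ with the following property. The vectors
$$y_a=\cos\theta_a\,v_a+\sin\theta_a\,v_a',\qquad y_a'=-\sin\theta_a\,v_a+\cos\theta_a\,v_a'$$
lie in the range and kernel of $\Pi$ respectively, and $\Pi-P=\sum_a(y_ay_a^\top-v_av_a^\top)$. Put $\Delta_a=v_a^\top Sv_a-v_a'^\top Sv_a'\ge g_l$. Then
$$V_l=\sum_a\Delta_a\sin^2\theta_a\ge g_l\sigma_l^2,$$
$$|C|^2\ge2\sum_a(y_a^\top Sy_a')^2=2\sum_a\Delta_a^2\sin^2\theta_a\cos^2\theta_a .$$
If $V_l\le g_l/2$, then every $\cos^2\theta_a\ge1/2$, and so $|C|^2\ge g_lV_l$.

By (8), the process $\exp\big(\epsilon^2g_lt/(288KJ)\big)V_l(t)$, sampled at the starts of windows and stopped on exceeding $g_l/2$, is a nonnegative supermartingale. It ever exceeds $g_l/2$ with probability at most $2V_l(0)/g_l$. Otherwise $\sigma_l\le\exp\big(-\epsilon^2g\,t/(576KJ)\big)$ at the start of every window. A union bound over $l$ and the last estimate of Lemma 3 finish the proof. ∎
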